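# Optimizing a One-Symbol Linear Feedback Code Is NP-Hard for Nearly White Stationary Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—The inner code in the concatenated scheme of Chance and Love is a linear feedback code that carries one symbol over $N$ channel uses and is designed for maximum received signal-to-noise ratio (SNR). For white Gaussian noise, the best such code is known explicitly. This paper shows that the problem becomes NP-hard under arbitrarily weak correlation of the forward noise. The noise can be stationary, either moving-average or autoregressive of unbounded order, with a spectrum arbitrarily close to flat. For any fixed power and fixed positive feedback noise variance, approximating the best SNR within a factor $1+N^{-12}$ is NP-hard, whereas $1+O(N^{-1/2})$ is attainable. With noiseless feedback and the power as an input, a factor $2^{N^{1-\alpha}}$ is NP-hard for every $\alpha>0$, whereas $4^N$ is attainable. With noiseless feedback and any fixed power, it is NP-hard to decide whether the limiting rate of one-symbol linear codes, studied by Butman, reaches a given threshold. Finally, for arbitrary noise covariances, the Exponential Time Hypothesis rules out polynomial-time constant-factor approximation of the least energy that such a code needs for a target SNR.

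**Index Terms**—colored Gaussian noise, computational complexity, concatenated coding, linear feedback, noisy feedback

## I. Introduction

A linear feedback code turns $N$ uses of a Gaussian channel into one use of a cleaner scalar channel. Chance and Love [1] used such a code as the inner code of a concatenated system. They optimized it by alternating between the encoder and the receiver, and observed that the outcome did not depend on the starting point. This led them to conjecture that a Toeplitz encoder and a geometric combining vector are optimal for white noise. How far can such a complete solution be extended? We show that, unless P = NP, no efficient solution covers even all stationary noises that are nearly white.

Linear feedback coding goes back to Elias and to Schalkwijk and Kailath [2]. Butman [3] posed the design problem for general noise covariances in 1969. Its white-noise case is now settled. Agrawal, Love and Balakrishnan [4] derived the structure conjectured in [1] from the inequality of arithmetic and geometric means, and Nam *et al.* [5] gave a proof of global optimality at every blocklength. For correlated noise, [4] proposes an iterative optimization. With noiseless feedback and first-order autoregressive noise, Butman's code achieves capacity [6]. For higher orders, Butman [7] chose the signs of the transmitter gains greedily and remarked that this choice might not be the best (see [8, Sec. 2.3]). Su, Han and Shamai [8] recently showed that gains with a constant ratio can fall short of capacity.

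With noiseless feedback and no limit on the number of message symbols, the problem is convex. This holds both at finite blocklength [9], [10] and in the limit for finite-order noise [11]. Hardness is known for other linear design problems in control [12], but we know of no earlier hardness result for the problem of [1], [3].

Our contributions are as follows. All concern linear codes for one real symbol under a total energy constraint.

- We show that weak correlation turns the design problem, to first order, into a quadratic minimization over $N$ signs. With noiseless feedback, the error per channel use is bounded uniformly in $N$.
- For nearly white stationary noise whose order is part of the input, we prove three hardness results:
  - The best SNR is NP-hard to approximate within $1+N^{-12}$, at every fixed power and fixed positive feedback noise variance.
  - The limiting rate is NP-hard to compare with a threshold, at every fixed power with noiseless feedback.
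  - The best SNR is NP-hard to approximate within $2^{N^{1-\alpha}}$ when the power is an input and the feedback noise is zero or exponentially small. The exponent of $N$ cannot exceed one.
- For arbitrary covariances, we show that the least energy for a target SNR determines the $2\to4$ norm of a matrix up to a constant factor. By [13], constant-factor approximation in polynomial time then contradicts the Exponential Time Hypothesis.

Section II sets up the problem and records what can be computed easily. Section III derives the problem over signs and encodes the clique problem in it. Sections IV and V treat stationary noise and arbitrary covariances, respectively. Two longer proofs are placed in the Appendix.

## II. Linear Feedback Coding with Correlated Noise

### A. System Model

The receiver obtains $\mathbf y=\mathbf x+\mathbf z\in\mathbb R^N$, where $\mathbf z\sim\mathcal N(0,\mathbf K)$ and $\mathbf K\succ0$. The transmitter sees $\mathbf y+\mathbf n$ with unit delay, where $\mathbf n\sim\mathcal N(0,\sigma^2\mathbf I)$. The message $\theta$ has zero mean and unit variance, and $\theta,\mathbf z,\mathbf n$ are independent. A code consists of a strictly lower-triangular matrix $\mathbf F$ and vectors $\mathbf g$ and $\mathbf q\ne0$, with

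$$\mathbf x=\mathbf F(\mathbf z+\mathbf n)+\mathbf g\theta,\qquad \hat\theta=\mathbf q^T\mathbf y .$$

Put $\mathbf p=(\mathbf I+\mathbf F)^T\mathbf q$. The output noise power and the energy spent on noise cancellation are

$$V=\mathbf p^T\mathbf K\mathbf p+\sigma^2\|\mathbf F^T\mathbf q\|^2,\qquad U=\operatorname{tr}\big(\mathbf F(\mathbf K+\sigma^2\mathbf I)\mathbf F^T\big).\tag{1}$$

The code has SNR $(\mathbf q^T\mathbf g)^2/V$ and energy $\|\mathbf g\|^2+U$. Let $SNR^*$ be the supremum of the SNR at energy at most $N\rho$. Let $E_{\mathbf K}(s)$ be the least energy for which the SNR is at least $s>0$. The problem of [1], including its power allocation, is the case $\mathbf K=\mathbf I$.

All inputs to algorithms are rational. For finite-blocklength problems, polynomial time means polynomial in $N$ and the input length. To *approximate a quantity within a factor* $c$ is to find an interval $[y,cy]$ that contains it. The SNR of a given code can be evaluated, so our lower bounds also apply to finding nearly optimal codes.

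### B. The Energy for a Target SNR

Write $\mathbf z+\mathbf n=\boldsymbol\Lambda\mathbf u$, where $\boldsymbol\Lambda$ is the lower-triangular Cholesky factor of $\mathbf K+\sigma^2\mathbf I$ and $\mathbf u\sim\mathcal N(0,\mathbf I)$. Define

$$a_j=\mathbb E[(\mathbf q^T\mathbf z)u_j],\qquad \mu_k(\mathbf q)=\operatorname{Var}(\mathbf q^T\mathbf z\mid u_1,\dots,u_k),\qquad T_j=1+\sum_{i>j}q_i^2 .$$

The first lemma is a form of the columnwise optimization in [1, Lemma 1].

**Lemma 1.** *We have $E_{\mathbf K}(s)=\min_{\|\mathbf q\|^2=s}\Phi_{\mathbf K}(\mathbf q)$, where*

$$\Phi_{\mathbf K}(\mathbf q)=\min_{\mathbf F}\,(V+U)=\mu_N(\mathbf q)+\sum_{j=1}^N\frac{a_j^2}{T_j}.\tag{2}$$

*Proof.* Scaling $\mathbf q$ does not change the SNR, so take $\|\mathbf q\|^2=s$. By the Cauchy–Schwarz inequality, an SNR of $s$ requires $\|\mathbf g\|^2\ge V$. Equality suffices when $\mathbf g$ is parallel to $\mathbf q$. The matrix $\mathbf G=\mathbf F\boldsymbol\Lambda$ ranges over all strictly lower-triangular matrices, and

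$$V+U=\mu_N(\mathbf q)+\sum_j\Big[\Big(a_j+\sum_{i>j}q_iG_{ij}\Big)^2+\sum_{i>j}G_{ij}^2\Big].$$

The $j$th bracket is minimized by $G_{ij}=-q_ia_j/T_j$, where it equals $a_j^2/T_j$. ∎

Two comparisons follow from (1) and (2). First,

$$\mathbf K\preceq\mathbf K'\preceq c\mathbf K\quad\Longrightarrow\quad E_{\mathbf K}\le E_{\mathbf K'}\le cE_{\mathbf K}.\tag{3}$$

Second, the terms of $V+U$ containing $\sigma^2$ total at most $\sigma^2(1+s)\|\mathbf F\|_F^2$. Writing $E^0_{\mathbf K}$ for the energy with noiseless feedback, we get

$$E^0_{\mathbf K}(s)\le E_{\mathbf K}(s)\le\Big(1+\frac{\sigma^2(1+s)}{\lambda_{\min}(\mathbf K)}\Big)E^0_{\mathbf K}(s).\tag{4}$$

### C. White Noise

Throughout the paper, let

$$\kappa=\frac1{1+\sigma^2},\qquad w=1-\kappa,\qquad b=(1+s)^{1/N},\qquad \tau=\sqrt{b-1}.$$

Write $q_j=\varepsilon_jt_j\sqrt{T_j}$ with $\varepsilon_j=\pm1$ and $t_j\ge0$. Then $T_{j-1}=T_j(1+t_j^2)$, so the constraint $\|\mathbf q\|^2=s$ becomes $\prod_j(1+t_j^2)=b^N$. The optimum in the next lemma is known [1], [4], [5]. We need the accompanying stability estimate.

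**Lemma 2.** *We have $E_{\mathbf I}(s)=ws+\kappa N\tau^2$, attained at $\mathbf t=\tau\mathbf 1$ for every choice of signs. Whenever $\|\mathbf q\|^2=s$,*

$$\Phi_{\mathbf I}(\mathbf q)\ge E_{\mathbf I}(s)+\frac{\kappa\tau^2}{4b}\|\mathbf t-\tau\mathbf 1\|^2 .$$

*Proof.* Here $a_j=\sqrt\kappa\,q_j$ and $\mu_N=ws$, so $\Phi_{\mathbf I}=ws+\kappa\sum_jt_j^2$. The constraint and the inequality $y-1-\ln y\ge(\sqrt y-1)^2$ give

$$\sum_j(t_j^2-\tau^2)=\sum_j\Big(1+t_j^2-b-b\ln\frac{1+t_j^2}{b}\Big)\ge\sum_j\Big(\sqrt{1+t_j^2}-\sqrt b\Big)^2 .$$

The function $\sqrt{1+t^2}$ is convex. Its chord between $t_j$ and $\tau$ therefore has slope at least that of its chord between $0$ and $\tau$, namely $\tau/(1+\sqrt b)\ge\tau/(2\sqrt b)$. ∎

There are thus $2^N$ optimal vectors, $q_j=\varepsilon_j\tau b^{(N-j)/2}$. The choice $\varepsilon_j\equiv1$ gives the code of [1]. Correlation breaks the tie among these vectors, and this is the source of the hardness.

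### D. Approximations That Are Easy

The next lemma provides benchmarks for the lower bounds. Its first part carries the SNR bound of [1], and its asymptotic tightness, over to correlated noise.

**Lemma 3.** *Suppose that $\frac12\mathbf I\preceq\mathbf K\preceq2\mathbf I$.*

1. *Let $\lambda$ be the least eigenvalue of the quadratic form $\mu_{N-1}$. For fixed $\rho,\sigma^2>0$, we have $SNR^*=(1-O(N^{-1/2}))N\rho/\lambda$.*
2. *For $\sigma=0$, we have $(1+\rho/2)^N-1\le SNR^*\le(1+2\rho)^N-1$. These bounds differ by a factor of at most $4^N$.*

*Proof.* Since $T_N=1$, (2) gives

$$\mu_{N-1}(\mathbf q)\le\Phi_{\mathbf K}(\mathbf q)\le\mu_{N-1}(\mathbf q)+\frac{2s}{1+q_N^2}.$$

Let $\mathbf v$ be an eigenvector for $\lambda$ with $v_N\ge0$. For $s\ge1$, take $\mathbf q=c\mathbf v+s^{1/4}\mathbf e_N$, with $c\ge0$ chosen so that $\|\mathbf q\|^2=s$. The form $\mu_{N-1}-\lambda\|\cdot\|^2$ has $\mathbf v$ in its kernel, so its value at $\mathbf q$ is at most $2\sqrt s$. Hence $\lambda s\le E_{\mathbf K}(s)\le\lambda s+4\sqrt s$. The matrix of $\mu_N$ is $(\mathbf K^{-1}+\sigma^{-2}\mathbf I)^{-1}$, which gives $(2+\sigma^{-2})^{-1}\le\lambda\le2$. Part 1 follows.

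For part 2, use $E_{\mathbf I}/2\le E_{\mathbf K}\le2E_{\mathbf I}$ and Lemma 2. Then compare the two binomial expansions term by term. ∎

## III. Nearly White Noise: A Problem over Signs

### A. The First-Order Expansion

Given $r_1,\dots,r_{m-1}$, put $\varphi(\omega)=2\sum_dr_d\cos(d\omega)$, and set $r_d=0$ for $d\ge m$. We consider the moving-average (MA) noise with spectrum $1+\varphi$ and the autoregressive (AR) noise with spectrum $1/(1-\varphi)$. Either noise is called *$\delta$-white* if $2\sum_d|r_d|\le\delta$. It is presented to an algorithm through the numbers $r_d$. For $\delta\le1/2$, its covariance satisfies the hypothesis of Lemma 3.

For $j<k$, define

$$C_{jk}=\tau^2\Big(w^2b^{N-(j+k)/2}+\kappa b^{-(k-j)/2}+w\kappa b^{(k-j)/2}\Big),\tag{5}$$

and let

$$D^*=\min_{\boldsymbol\varepsilon\in\{\pm1\}^N}\ 2\sum_{j<k}r_{k-j}\,C_{jk}\,\varepsilon_j\varepsilon_k .$$

**Lemma 4.** *For $\delta$-white MA or AR noise with $\delta\le1/2$,*

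$$|E_{\mathbf K}(s)-E_{\mathbf I}(s)-D^*|\le\delta^2\Psi,\qquad \Psi=2E_{\mathbf I}(s)+\frac{8b(1+s)^4N^3}{\kappa\tau^2}.$$

*If $\sigma=0$, the same bound holds with $\Psi=4Nm^2b^2/\tau^2$.*

Appendix A contains the proof.

As an illustration, let $\sigma=0$, fix $b$, let $N\to\infty$, and suppose that only $r_2=r$ is nonzero. The best one-symbol code of rate $\frac12\ln b$ then needs power

$$(b-1)(1-2|r|/b)+O(r^2).$$

For $r>0$, the signs attaining $D^*$ satisfy $\varepsilon_{j+2}=-\varepsilon_j$, which no real geometric vector does. The even and odd noise samples are independent, and each subsequence has $r_1=r$. A separate code on each needs only the power $(b-1)(1-2|r|/\sqrt b)+O(r^2)$. For small $r\ne0$, two interleaved symbols therefore beat every one-symbol linear code. For AR noise, a separation of this kind was proved in [8] against codes with a constant gain ratio.

### B. Encoding a Clique

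Stationarity allows only one coefficient $r_d$ per lag, so we cannot prescribe the interaction between individual signs. We instead build a test that is applied to every window of the sign sequence.

The reduction is from the NP-complete problem of deciding whether a graph has a clique of a given size $c\ge3$ [14]. An instance is *positive* if the clique exists and *negative* otherwise.

**Lemma 5.** *From a clique instance, one can construct in polynomial time an integer $m$, at least the number of vertices and polynomially bounded in it, and a function*

$$H(\varepsilon_1,\dots,\varepsilon_m)=h+\sum_{i<j}H_{ij}\varepsilon_i\varepsilon_j$$

*with coefficients in $\frac14\mathbb Z$ and $|h|+\sum|H_{ij}|\le2m^3$, such that:*

1. *For a positive instance, some periodic sign sequence has $H=0$ on every window of $m$ consecutive entries.*
2. *For a negative instance, $H\ge1$ on all of $\{\pm1\}^m$.*

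Appendix B contains the proof. By adding isolated vertices, we may assume that $m$ exceeds any given constant. Put

$$J_d=\sum_{i=1}^{m-d}H_{i,i+d},\qquad \eta=\frac1{100m^4}.$$

The next lemma shows that slowly varying weights preserve the gap.

**Lemma 6.** *Let $N\ge1/\eta$. Let $\gamma_1,\dots,\gamma_N>0$ satisfy $e^{-\eta}\gamma_j\le\gamma_{j+1}\le\gamma_j$, and put $\Gamma=\sum_j\gamma_j$. Suppose that $|\ln(W_{jk}/\gamma_j)|\le m\eta$ for $0<k-j<m$. Then*

$$\min_{\boldsymbol\varepsilon\in\{\pm1\}^N}\ \sum_{0<k-j<m}J_{k-j}W_{jk}\,\varepsilon_j\varepsilon_k$$

*is at most $\Gamma(\frac14-h)$ for a positive instance and at least $\Gamma(\frac34-h)$ for a negative one.*

*Proof.* Extend $\boldsymbol\varepsilon$ beyond position $N$ in any way. By Lemma 5, it suffices to show that the displayed sum is within $\Gamma/4$ of

$$\sum_{l=1}^N\gamma_l\big(H(\varepsilon_l,\dots,\varepsilon_{l+m-1})-h\big).$$

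The multipliers of $H_{i,i+d}$ in the two sums are

$$\sum_{j=1}^{N-d}W_{j,j+d}\,\varepsilon_j\varepsilon_{j+d}\qquad\text{and}\qquad\sum_{l=1}^N\gamma_l\,\varepsilon_{l+i-1}\varepsilon_{l+i-1+d}.$$

Match the terms with $j=l+i-1$. Matched weights differ by at most $(e^{2m\eta}-1)\gamma_l\le4m\eta\gamma_l$. Fewer than $2m$ terms are unmatched, and each has size at most $2\gamma_1$. Moreover,

$$\Gamma\ge\gamma_1(1-e^{-\eta N})/\eta\ge\gamma_1/(2\eta).$$

The two multipliers thus differ by at most $12m\eta\Gamma$. The total difference is at most $24m^4\eta\Gamma<\Gamma/4$. ∎

## IV. Hardness for Stationary Noise

In this section, $\delta_0\in(0,1/2]$ is an arbitrary constant. Each statement holds for MA noise and, separately, for AR noise. The order of the noise is part of the input.

### A. Noisy Feedback

**Theorem 1.** *Fix rational $\rho>0$ and $\sigma^2>0$. Given $N$ and a $\delta_0$-white noise, it is NP-hard to approximate $SNR^*$ within a factor $1+N^{-12}$. This holds even when each $r_d$ has $O(\log N)$ bits.*

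*Proof.* Take

$$N=m^5,\qquad \zeta=N^{-10},\qquad r_d=\zeta J_d/2 .$$

The noise is $\delta$-white with $\delta=2m^3\zeta\le\delta_0$. Let $s_0=N\rho/w$. All estimates below hold uniformly for $s\in[s_0/2,2s_0]$ once $m$ is large.

In this range, $\ln b\le\eta$ and $1\le N\tau^2=O(\log N)$. By (5), Lemma 6 applies with

$$W_{jk}=C_{jk},\qquad \gamma_j=\tau^2(w^2b^{N-j}+\kappa+w\kappa).$$

Here $\Gamma=w^2s+(1-w^2)N\tau^2$, which lies in $[1,s]$. Also $\Psi=O(N^8)$, so $\delta^2\Psi\le\zeta/8$. Define

$$\Theta(s)=E_{\mathbf I}(s)+\zeta\Gamma\big(\tfrac12-h\big).$$

Lemmas 4 and 6 give

$$E_{\mathbf K}(s)\le\Theta(s)-\zeta/8\quad\text{(positive instance)},$$

$$E_{\mathbf K}(s)\ge\Theta(s)+\zeta/8\quad\text{(negative instance)}.$$

The explicit function $\Theta$ has bounded derivative and equals $ws+o(N)$. It therefore crosses $N\rho$ in the given range. Bisection finds, in polynomial time, a rational $s$ with $|\Theta(s)-N\rho|\le\zeta/16$.

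For a negative instance, $E_{\mathbf K}(s)>N\rho$, so $SNR^*\le s$. For a positive instance, some code reaches SNR $s$ with at least $\zeta/16$ of the energy unused. Spending this energy on scaling $\mathbf g$ gives

$$SNR^*\ge s\Big(1+\frac{\zeta}{16N\rho}\Big)>s(1+N^{-12}).$$

The stated approximation thus decides the instance. ∎

By Lemma 3, a factor of the form $1+N^{-O(1)}$ is the most one can exclude at fixed $\rho$ and $\sigma^2>0$. We have not optimized the exponent 12.

### B. Noiseless and Nearly Noiseless Feedback

With clean feedback, the SNR grows exponentially and the cost of wrong signs accumulates over the block. For stationary noise and $\sigma=0$, define the limiting rate of one-symbol linear codes by

$$R_1=\limsup_{N\to\infty}\frac1{2N}\ln(1+SNR^*).$$

**Theorem 2.**

1. *Fix a rational $\rho>0$ and let $\sigma=0$. Given a $\delta_0$-white noise and a rational $R$ in binary, it is NP-hard to decide whether $R_1\ge R$.*
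2. *Fix $\alpha\in(0,1)$. Given $N$, a $\delta_0$-white noise and $\rho\in(0,1]$, it is NP-hard to approximate $SNR^*$ within a factor $2^{N^{1-\alpha}}$. This holds for $\sigma=0$ and also for $\sigma^2=4^{-N}$.*

*Proof.* Let $\sigma=0$ at first. Choose a rational $\beta$ with $|\ln(\beta\sqrt{1+\rho})|\le\eta/2$, and put

$$\zeta=\frac{\rho^2}{2048\,m^8(1+\rho)^{m+2}},\qquad r_d=\tfrac12\zeta J_d\,\beta^{-d}.$$

These numbers have polynomial length. The noise is $\delta$-white with

$$\delta=4m^3\zeta(1+\rho)^{m/2}\le m^{-5}\le\delta_0 .$$

Consider any $N\ge1/\eta$ and any $\tau$ with $|\tau^2/\rho-1|\le\eta/4$. Put $b=1+\tau^2$ and $s=b^N-1$. Then $|\ln(\beta\sqrt b)|\le\eta$, so Lemma 6 applies with

$$W_{jk}=\tau^2(\beta\sqrt b)^{-(k-j)},\qquad\gamma_j=\tau^2,\qquad\Gamma=N\tau^2 .$$

Since $b/\tau^2\le2(1+\rho)/\rho$, the second bound of Lemma 4 has error

$$\delta^2\Psi=64m^8\zeta^2(1+\rho)^m(b/\tau^2)^2\,\Gamma\le\zeta\Gamma/8 .$$

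Consequently,

$$E_{\mathbf K}(s)\le N\tau^2\big(1+\zeta(\tfrac38-h)\big)\quad\text{(positive instance)},$$

$$E_{\mathbf K}(s)\ge N\tau^2\big(1+\zeta(\tfrac58-h)\big)\quad\text{(negative instance)}.$$

We apply these bounds, respectively, at

$$\tau_+^2=\frac{\rho}{1+\zeta(\frac7{16}-h)},\qquad\tau_-^2=\frac{\rho}{1+\zeta(\frac9{16}-h)}.$$

Both values are admissible, because $\zeta(1+|h|)\le3/(2048m^5)$. They satisfy $\tau_+^2-\tau_-^2\ge\rho\zeta/16$. The first energy is at most $N\rho(1-\zeta/32)$, and the second exceeds $N\rho$. Hence, for every $N\ge1/\eta$,

$$1+SNR^*\ge(1+\tau_+^2)^N\ \ \text{(positive)},\qquad 1+SNR^*\le(1+\tau_-^2)^N\ \ \text{(negative)}.\tag{6}$$

For part 1, choose a rational $R$ of polynomial length strictly between $\frac12\ln(1+\tau_-^2)$ and $\frac12\ln(1+\tau_+^2)$. By (6), $R_1\ge R$ exactly when the instance is positive.

For part 2, take $\rho=1/m$ and $N=m^{\lceil12/\alpha\rceil}$. Now $\rho\zeta=\Omega(m^{-11})$. The two SNR thresholds in (6) differ by a factor $\exp(\Omega(Nm^{-11}))$, which exceeds $2^{N^{1-\alpha}}$ for large $m$.

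Finally, let $\sigma^2=4^{-N}$ in the construction for part 2. We have $1+s\le2^N$ and $\lambda_{\min}(\mathbf K)\ge1/2$. By (4), the energies increase by a factor between $1$ and $1+2^{1-N}$. Since $2^{1-N}<\zeta/32$, both conclusions in (6) remain valid. ∎

Part 1 uses an exponentially fine threshold. When $\rho$ is an input, the construction for part 2 shows that $R_1$ is hard to compute even to inverse-polynomial additive accuracy.

In terms of decibels, part 2 says that every polynomial-time design method must lose more than $N^{1-\alpha}$ dB on some nearly white channels, unless P = NP. By Lemma 3, the optimum with noiseless feedback is always known to within $O(N)$ dB on these channels.

## V. Hardness for Arbitrary Covariances

On nearly white channels, the energy needed for a target SNR is close to its white-noise value. For general covariances, the energy too is hard to estimate.

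Let $\|\mathbf A\|_{2\to4}=\max_{\|\mathbf x\|_2=1}\|\mathbf A\mathbf x\|_4$. The Exponential Time Hypothesis (ETH) asserts that 3-SAT requires exponential time. We use the following result of Barak *et al.* [13, Theorems 2.5 and 9.4]: under ETH, for each $\alpha\in(0,1/2)$, no polynomial-time algorithm approximates this norm for $\ell\times\ell$ matrices within a factor $\exp(\log^\alpha\ell)$.

**Theorem 3.** *Fix a rational $\sigma^2\ge0$. From a nonzero $\ell\times\ell$ matrix $\mathbf A$, one can compute in polynomial time a covariance $\mathbf K$ of size $N=4\ell$ and numbers $s,c>0$ such that*

$$\frac{c}{\|\mathbf A\|_{2\to4}^2}\le E_{\mathbf K}(s)\le\frac{4c}{\|\mathbf A\|_{2\to4}^2}.$$

*Hence, under ETH, for each $\alpha\in(0,1/2)$ no polynomial-time algorithm approximates $E_{\mathbf K}(s)$ within $\exp(\log^\alpha N)$ for all $\mathbf K$ and $s$.*

*Proof.* Scale $\mathbf A$ so that its largest entry has absolute value one. Then $\nu=\|\mathbf A\|_{2\to4}\ge1$, and the spectral norm of $\mathbf A$ is at most $\ell$. We first arrange that $1/\nu^2\le E_{\mathbf K}^0(s)\le2/\nu^2$.

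For $\sigma=0$, we have $\mu_N=0$ and $\mathbf a=\boldsymbol\Lambda^T\mathbf q$. List the time slots from last to first. Any rational lower-triangular map $\mathbf a\mapsto\mathbf q$ with positive diagonal then defines a rational covariance $\mathbf K$, and (2) becomes

$$\Phi_{\mathbf K}=\sum_i\frac{a_i^2}{S_{i-1}},\qquad S_i=1+\sum_{k\le i}q_k^2 .$$

Name the coordinates of $\mathbf a$, in order,

$$x_1,\dots,x_\ell,\quad y_1',y_1,\dots,y_\ell',y_\ell,\quad x_1',\dots,x_\ell' .$$

Let $B=100\ell^2$ and $s=B^{2\ell+2}$. Define $\mathbf q=\mathbf a/B+\mathbf o$, where $\mathbf o$ has the following entries:

- In the position of $y_j'$, it equals $B^j(\mathbf A\mathbf x)_j$.
- In the position of $x_k'$, it equals $\sum_jB^{\ell+1-j}A_{jk}y_j$.
- In all other positions, it is zero.

*Upper bound.* Let the unit vector $\mathbf v$ attain $\nu$. Set the primed coordinates to zero, and take

$$\mathbf x=\mathbf v/\nu,\qquad y_j=B^j(\mathbf A\mathbf x)_j\,(\mathbf A\mathbf v)_j^2/\nu^3 .$$

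The denominator belonging to $y_j$ is at least $B^{2j}(\mathbf A\mathbf x)_j^2$. Thus

$$\Phi_{\mathbf K}\le\nu^{-2}+\nu^{-6}\sum_j(\mathbf A\mathbf v)_j^4=2/\nu^2 .$$

The last $\ell$ entries of $\mathbf q$ have inner product $B^{\ell+1}$ with $\mathbf v$, so $\|\mathbf q\|^2\ge s$. Since $E^0_{\mathbf K}$ is nondecreasing, $E^0_{\mathbf K}(s)\le2/\nu^2$.

*Lower bound.* Take an optimal $\mathbf q$ with $\|\mathbf q\|^2=s$, so that $\Phi_{\mathbf K}\le2$. Let $X^2$ be the total contribution of the coordinates $x_k$ to $\Phi_{\mathbf K}$. Let $Y_j^2$ be the contribution of $y_j$, and put $Y^2=\sum_jY_j^2$. We take $X,Y_j,Y\ge0$.

The first $i$ entries of $\mathbf a$ have norm at most $\sqrt{2S_i}$. Hence $\sqrt{S_i}\le1+\sqrt{2S_i}/B+\|\mathbf o_{\le i}\|$, which gives

$$\sqrt{S_i}\le1.02\,(1+\|\mathbf o_{\le i}\|).\tag{7}$$

On the first block, (7) yields $\|\mathbf x\|\le1.02X<2$, and so $\|\mathbf A\mathbf x\|\le2\ell$. Just before $y_j$, it yields

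$$B^{-j}|y_j|\le1.02\,Y_j\big(|(\mathbf A\mathbf x)_j|+3\ell/B\big).$$

For any unit vector $\mathbf e$, Hölder's inequality now gives

$$\sum_j|(\mathbf A\mathbf e)_j|\,B^{-j}|y_j|\le1.02\,Y\big(\nu^2\|\mathbf x\|+3\ell^2/B\big)\le1.05\,\nu^2XY+0.05 .$$

This bounds the norm of the last block of $\mathbf o$, divided by $B^{\ell+1}$. The rest of $\mathbf o$ has norm at most $2\ell B^\ell$. Since $\sqrt{S_N}\ge B^{\ell+1}$, applying (7) at $i=N$ gives

$$1\le1.02\,(0.08+1.05\,\nu^2XY).$$

Therefore $\Phi_{\mathbf K}\ge X^2+Y^2\ge2XY\ge1/\nu^2$.

*Feedback noise.* Multiply $\mathbf K$ by $1+\sigma^2(1+s)\operatorname{tr}\mathbf K^{-1}$. This multiplies $E^0_{\mathbf K}$ by the same known number and ensures $\lambda_{\min}(\mathbf K)\ge\sigma^2(1+s)$. By (4), feedback noise then changes the energy by a factor between one and two. This proves the displayed bounds.

An approximation of the energy within a factor $f$ gives $\nu$ within $2\sqrt f$. The last statement therefore follows from [13]. ∎

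The covariances in this construction are nonstationary and may have exponentially large condition numbers.

## VI. Conclusions

The inner code of Chance and Love is one of $2^N$ optimal codes for white noise, which differ only in their signs. Weak stationary correlation makes the choice among these signs as hard as finding a clique. At fixed power and positive feedback noise, asymptotically optimal design remains easy on nearly white channels, but exact design is NP-hard. With noiseless feedback, the limiting rate is NP-hard to determine, although the feedback capacity of the same channel is given by a convex program. In that case, the difficulty comes from restricting the inner code to one symbol.

The stationary reductions need noise of growing order, and they say nothing about a fixed order. It also remains open whether the assumption in Theorem 3 can be weakened to P ≠ NP.

## Appendix

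### A. Proof of Lemma 4

Consider MA noise first. Then $\mathbf K=\mathbf I+\boldsymbol\Delta$, where $\boldsymbol\Delta$ has zero diagonal, off-diagonal entries $r_{|j-k|}$, and spectral norm at most $\delta$. Fix $\mathbf q$ with $\|\mathbf q\|^2=s$.

*Step 1: the encoding matrix.* Regard $\mathbf X=(\mathbf p,\sigma\mathbf F^T\mathbf q,\mathbf F,\sigma\mathbf F)$ as one Euclidean vector. It is affine in $\mathbf F$. By (1),

$$V+U=\|\mathbf X\|^2+Q(\mathbf X),\qquad Q(\mathbf X)=\mathbf p^T\boldsymbol\Delta\mathbf p+\operatorname{tr}(\mathbf F\boldsymbol\Delta\mathbf F^T),$$

and the quadratic form $Q$ has norm at most $\delta$.

Let $\mathbf X_0$ be the minimizer for white noise, so that $\|\mathbf X_0\|^2=\Phi_{\mathbf I}(\mathbf q)$. Every admissible vector is $\mathbf X_0+\mathbf Y$ with $\mathbf Y\perp\mathbf X_0$. Its value is at least

$$\|\mathbf X_0\|^2+Q(\mathbf X_0)+(1-\delta)\|\mathbf Y\|^2-2\delta\|\mathbf X_0\|\|\mathbf Y\|.$$

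Minimizing this expression over $\|\mathbf Y\|$ gives a lower bound, and taking $\mathbf Y=0$ gives an upper bound:

$$(1-2\delta^2)\Phi_{\mathbf I}(\mathbf q)+Q(\mathbf X_0)\le\Phi_{\mathbf K}(\mathbf q)\le\Phi_{\mathbf I}(\mathbf q)+Q(\mathbf X_0).\tag{8}$$

By the proof of Lemma 1, $\mathbf X_0$ has $F_{ij}=-\kappa q_iq_j/T_j$ for $i>j$. Hence $p_j=q_j(w+\kappa/T_j)$, and for $j<k$,

$$(\mathbf F^T\mathbf F)_{jk}=\kappa^2q_jq_k\frac{T_k-1}{T_jT_k}.$$

Adding $p_jp_k$ and using $w+\kappa=1$, we obtain

$$Q(\mathbf X_0)=D(\boldsymbol\varepsilon,\mathbf t):=2\sum_{j<k}r_{k-j}\,C_{jk}(\mathbf t)\,\varepsilon_j\varepsilon_k,$$

$$C_{jk}(\mathbf t)=t_jt_k\Big(w^2\sqrt{T_jT_k}+\kappa\sqrt{T_k/T_j}+w\kappa\sqrt{T_j/T_k}\Big).\tag{9}$$

At $\mathbf t=\tau\mathbf 1$, (9) equals (5). Thus (8) and Lemma 2 give $E_{\mathbf K}\le E_{\mathbf I}+D^*$.

*Step 2: the magnitudes.* Put $\boldsymbol\xi=\mathbf t-\tau\mathbf 1$. We claim that

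$$|D(\boldsymbol\varepsilon,\mathbf t)-D(\boldsymbol\varepsilon,\tau\mathbf 1)|\le\delta L\|\boldsymbol\xi\|,\tag{10}$$

with $L=2(1+s)^2N^{3/2}$ in general and $L=m\sqrt{bN}$ when $\sigma=0$.

Recall that $T_j=\prod_{i>j}(1+t_i^2)$. The function $\ln\sqrt{1+t^2}$ is $\frac12$-Lipschitz, so the logarithm of each radical in (9) changes by at most $\|\boldsymbol\xi\|_1$ between $\mathbf t$ and $\tau\mathbf 1$. Each radical is at most $1+s$ at both points, and therefore changes by at most $(1+s)\|\boldsymbol\xi\|_1$.

Since $t_j,\tau\le\sqrt s$, we also have $|t_jt_k-\tau^2|\le\sqrt s\|\boldsymbol\xi\|_1$. The coefficients $w^2,\kappa,w\kappa$ sum to one. It follows that

$$|C_{jk}(\mathbf t)-C_{jk}|\le2(1+s)^2\|\boldsymbol\xi\|_1 .$$

The general case of (10) follows from $2\sum_{j<k}|r_{k-j}|\le N\delta$ and $\|\boldsymbol\xi\|_1\le\sqrt N\|\boldsymbol\xi\|$.

When $\sigma=0$,

$$C_{jk}(\mathbf t)=t_j\cdot\frac{t_k}{\sqrt{1+t_k^2}}\prod_{j<i<k}\frac1{\sqrt{1+t_i^2}} .$$

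Every factor after the first lies in $[0,1]$ and is 1-Lipschitz. Hence $|C_{jk}(\mathbf t)-C_{jk}|\le\sqrt b\sum_{i=j}^k|\xi_i|$. At each lag $d<m$, an index $i$ lies in at most $m$ intervals $[j,j+d]$. The left side of (10) is thus at most $\delta m\sqrt b\,\|\boldsymbol\xi\|_1$, which proves the claim.

*Step 3: the lower bound.* Since $1-2\delta^2\ge\frac12$, combining (8), (10) and Lemma 2 gives

$$\begin{aligned}\Phi_{\mathbf K}(\mathbf q)&\ge(1-2\delta^2)E_{\mathbf I}+D^*+\frac{\kappa\tau^2}{8b}\|\boldsymbol\xi\|^2-\delta L\|\boldsymbol\xi\|\\&\ge E_{\mathbf I}+D^*-\delta^2\Big(2E_{\mathbf I}+\frac{2bL^2}{\kappa\tau^2}\Big).\end{aligned}$$

The last bracket is at most $\Psi$ in both cases. For $\sigma=0$, this uses $E_{\mathbf I}=N\tau^2$ and $\tau^2\le b$.

*Step 4: AR noise.* The ratio of the AR spectrum to the MA spectrum is $1/(1-\varphi^2)$, which lies in $[1,1+\frac43\delta^2]$. The MA energy is at most $\frac32E_{\mathbf I}$. By (3), passing to AR noise increases the energy by an amount between $0$ and $2\delta^2E_{\mathbf I}\le\delta^2\Psi$. Together with Steps 1 and 3, this proves the lemma. ∎

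### B. Proof of Lemma 5

*Step 1: a circulant graph.* The hardness of finding cliques in circulant graphs is due to Codenotti, Gerace and Vigna [15]. We include a version of the embedding for completeness.

Let the graph have $n_0\ge c$ vertices. Give the vertices distinct positive integer labels $\ell_u$ such that a sum of three labels, with repetition allowed, determines its summands as a multiset. At each step of a greedy choice, only $O(n_0^5)$ values are excluded, so labels of size $O(n_0^5)$ suffice. Choose a prime $P$ between $6\max_u\ell_u$ and $12\max_u\ell_u$. The sum property persists modulo $P$. Let

$$\mathcal S=\{\ell_u-\ell_v \bmod P:\ uv\text{ is an edge}\},$$

with both orientations included. A nonzero difference of labels determines its ordered pair of vertices.

We claim that the graph has a $c$-clique if and only if some $c$ residues have all their pairwise differences in $\mathcal S$. The labels of a clique give such residues.

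Conversely, translate one of the residues to zero. The others then correspond to $c-1$ distinct ordered edges. For two of these, $(u,v)$ and $(u',v')$, there is an edge $xy$ with

$$\{u,v',y\}=\{v,u',x\}$$

as multisets. If $u\ne u'$ and $v\ne v'$, both $u$ and $v'$ would have to be matched to the single entry $x$, which is impossible. So any two of the ordered edges agree in one coordinate. Their other coordinates are adjacent, because the difference of their labels lies in $\mathcal S$.

If two of the ordered edges agree in a given coordinate, any third must agree with them there. Otherwise its other coordinate would equal two different vertices. Thus all $c-1$ edges share one vertex, and their endpoints form a $c$-clique.

*Step 2: the window test.* Put $M=cP$ and $m=M+c$. Define

$$e_i=\frac{\varepsilon_i+\varepsilon_{i+c}}2\quad(1\le i\le M),\qquad f_i=\frac{\varepsilon_i-\varepsilon_{i+M}}2\quad(1\le i\le c),$$

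and let

$$H_1=\sum_{i=1}^Me_i^2+2\sum_{i=1}^cf_i^2-c,\qquad H_2=\sum_{\substack{1\le i<j\le M\\ j-i\bmod P\,\in\,\mathcal S}}e_ie_j,$$

$$H=M^2H_1+\binom c2-H_2 .$$

Using $\varepsilon_i^2=1$, the function $H$ has the required form. Its coefficients have absolute sum at most $M^2(M+3c)+M^2\le2m^3$.

*Step 3: negative instances.* For $i\le c$, consider the chain $\varepsilon_i,\varepsilon_{i+c},\dots,\varepsilon_{i+M}$. It has an odd number $P$ of steps. If all its values $e_i,e_{i+c},\dots,e_{i+M-c}$ vanish, its signs alternate, and so $f_i^2=1$. Each chain therefore contributes at least one to $H_1+c$. Equality requires exactly one nonzero $e$ in the chain.

Thus $H_1$ is a nonnegative integer. If $H_1\ge1$, then $H\ge M^2-\binom M2\ge1$. If $H_1=0$, exactly $c$ of the $e_i$ are nonzero. By Step 1, some two of their positions have a difference modulo $P$ outside $\mathcal S$. Hence $H_2\le\binom c2-1$, and again $H\ge1$.

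*Step 4: positive instances.* Let $x_1,\dots,x_c$ be residues with pairwise differences in $\mathcal S$. Since $P>c$ is prime, there are integers $i_l$ with $i_l\equiv l\pmod c$ and $i_l\equiv x_l\pmod P$. Define a sequence of period $M$ by

$$\varepsilon_{i_l+jc}=(-1)^{j-1},\qquad 1\le l\le c,\quad1\le j\le P .$$

Then $(\varepsilon_i+\varepsilon_{i+c})/2$ equals one when $i$ is congruent to some $i_l$ modulo $M$, and zero otherwise. In every window, all $f_i$ vanish and exactly $c$ of the $e_i$ equal one. The pairwise differences of their positions lie in $\mathcal S$ modulo $P$. Hence $H_1=0$ and $H_2=\binom c2$, so $H=0$. ∎

## References

[1] Z. Chance and D. J. Love, "Concatenated coding for the AWGN channel with noisy feedback," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011; arXiv:0909.0105.

[2] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, 1966.

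[3] S. Butman, "A general formulation of linear feedback communication systems with solutions," *IEEE Trans. Inf. Theory*, vol. 15, no. 3, 1969.

[4] M. Agrawal, D. J. Love, and V. Balakrishnan, "An iteratively optimized linear coding scheme for correlated Gaussian channels with noisy feedback," in *Proc. Allerton Conf.*, 2011.

[5] H. Nam, J. Jang, V. Tripathi, and D. J. Love, "KKTCode: Asymptotically optimal linear codes for noisy feedback AWGN channels," arXiv:2609.32118, 2026.

[6] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, 2010.

[7] S. Butman, "Linear feedback rate bounds for regressive channels," *IEEE Trans. Inf. Theory*, vol. 22, no. 3, 1976.

[8] J. Su, G. Han, and S. Shamai (Shitz), "Second-order Schalkwijk–Kailath coding for autoregressive Gaussian channels," arXiv:2601.09329, 2026.

[9] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

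[10] L. Vandenberghe, S. Boyd, and S.-P. Wu, "Determinant maximization with linear matrix inequality constraints," *SIAM J. Matrix Anal. Appl.*, vol. 19, no. 2, 1998.

[11] O. Sabag, V. Kostina, and B. Hassibi, "Feedback capacity of MIMO Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 69, no. 10, 2023.

[12] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, vol. 35, no. 6, 1997.

[13] B. Barak, F. G. S. L. Brandão, A. W. Harrow, J. Kelner, D. Steurer, and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," in *Proc. STOC*, 2012; arXiv:1205.4484.

[14] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, 1972.

[15] B. Codenotti, I. Gerace, and S. Vigna, "Hardness results and spectral techniques for combinatorial problems on circulant graphs," *Linear Algebra Appl.*, vol. 285, 1998.
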